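\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\numberwithin{algorithm}{section}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\pagestyle{headings}
\title{The Approximability of Cross-Layer Latency Minimization with Linear Powers in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how to deliver a set of packets in minimum time in the SINR model with linear powers, when both the routes and the schedule have to be chosen. The nodes lie in a fading metric and have a common, possibly unlimited, transmission range. Let $n$ be the number of nodes and packets, and $\Delta$ the ratio of the largest to the smallest distance. The best approximation factor known for this problem was $O(\log n)$. We give a randomized polynomial time algorithm with factor $O(\log\log(n\Delta)/\log\log\log(n\Delta))$. Assuming the randomized Exponential Time Hypothesis, this is optimal up to a constant in Euclidean fading metrics of sufficiently large fixed dimension. Under the same hypothesis, a factor $(\log\log n)^{\Omega(1)}$ is unavoidable already in three dimensions, for every path-loss exponent greater than 3.
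\end{abstract}

\section{Introduction}
A packet in a wireless network usually reaches its destination through several relays. In \emph{cross-layer latency minimization} we are given only the sources and the destinations. We have to select a path for every packet and a time slot for every hop, so that the last packet arrives as early as possible. The two decisions are coupled: a few long hops disturb a large part of the network, while many short hops take many slots.

We use the \emph{physical} or \emph{SINR} model, where a signal decays as the power $\alpha$ of the distance and can be decoded only if it sufficiently exceeds the sum of all other signals. The powers are \emph{linear}: a hop of length $l$ is transmitted with power proportional to $l^\alpha$. In the presence of noise this is, up to a constant, the least power with which the hop can succeed.

Two related problems have constant factor approximations. One is single-hop scheduling with linear powers~\cite{tonoyan}. The other is joint routing and scheduling in wired networks~\cite{lmr,st}. We show that, under a standard complexity assumption, their combination has none, and we determine the order of the best possible factor for the class of fading metrics.

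\medskip\noindent\textit{Related Work and Our Results.}
The cross-layer problem was introduced by Chafekar et al.~\cite{chafekar}. Fangh\"anel, Kesselheim and V\"ocking~\cite{fkv} defined a measure of interference $I$, proved that linear powers need $\Omega(I)$ slots, and obtained an $O(\log^2n)$-approximation for the cross-layer problem with these powers. Tonoyan~\cite{tonoyan} gave a greedy algorithm which schedules single-hop requests in $O(I)$ slots in a class of fading metrics that includes the Euclidean ones. He observed that this lowers the cross-layer factor to $O(\log n)$, and we know of no later improvement. For single-hop requests in general metrics see~\cite{bjh}. Multi-hop latency with power control is treated in~\cite{kesselheim}, and multi-hop throughput in~\cite{emm}.

We prove the following, for nodes with a common transmission range.
\begin{itemize}
\item In every fading metric there is a randomized polynomial time approximation algorithm with factor
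\[
O\left(\frac{\log\log(n\Delta)}{\log\log\log(n\Delta)}\right)
\]
(Theorem~\ref{T:main}). When $\Delta$ is at most quasi-polynomial in $n$, this is an exponential improvement over $O(\log n)$.
\item Assume the randomized Exponential Time Hypothesis. In $\mathbb R^m$, with $m$ a sufficiently large constant and $\alpha>m$, this factor is optimal up to a constant. For every $m\ge3$ and $\alpha>m$, a factor $(\log\log n)^{\Omega(1)}$ is necessary (Theorem~\ref{T:hard}). Both bounds hold with unlimited range and $\Delta=n^{O(1)}$.
\end{itemize}
The optimum is always taken over schedules with linear powers. We leave open the lower bound in the plane and the upper bound in metrics that are not fading.

The main difficulty arises when the optimum is below $\log n$. There, independent rounding of a flow relaxation~\cite{rt} makes an error at every distance scale, and these errors can add up at one point. We compute for every ball a lower bound on the interference that its own packets must create inside it. The linear program of a larger ball treats this amount as already spent. We then round only polylogarithmically many packets at a time, each time using the program of a different ball. Every rounding error is proportional to a \emph{difference} of two lower bounds, so the errors telescope. The hardness proof uses the same accumulation: nested copies of one gadget magnify a small difference in interference until it dominates the lengths of the paths.

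Several tools are borrowed. Random delays and frames come from~\cite{lmr}, and the flow relaxation from~\cite{st,chafekar,fkv}. Our coverings by balls are of Whitney type. The reduction from Label Cover is in the spirit of partition systems~\cite{feige} and of hardness proofs for congestion~\cite{cgkt}. The gadget is drawn using Valiant's two-phase routing~\cite{valiant} and the modular moment curve of~\cite{celr}.

\section{Formal Definition of the Problem}
The nodes form a finite set $V$ with a metric $d$, scaled so that the smallest distance is $1$. The largest distance is $\Delta$. Let $B(p,r)=\{q\in V: d(p,q)\le r\}$. The metric is \emph{fading} if there are constants $K_0$ and $m<\alpha$ such that, for $R\ge r$, a ball of radius $R$ contains at most $K_0(R/r)^m$ nodes with pairwise distances at least $r$. Subsets of $\mathbb R^m$ are fading when $\alpha>m$.

We are given a range $\bar l\ge1$. A \emph{link} $w$ consists of a sender $s_w$ and a different receiver $r_w$ such that the length $l_w=d(s_w,r_w)$ is at most $\bar l$. Unlimited range is the same as $\bar l=\Delta$, so we assume $\bar l\le\Delta$. Sets of links may contain repetitions. With linear powers, a set $S$ is \emph{feasible} if
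\[
\sum_{w\in S\setminus v}\left(\frac{l_w}{d(s_w,r_v)}\right)^\alpha\le\frac1\beta\qquad\mbox{for all }v\in S.
\]
As in~\cite{tonoyan}, the noise has been absorbed into the constant $\beta>1$. Hidden constants depend only on $\alpha,\beta,m,K_0$.

\smallskip\noindent\textit{LATENCY:} we are given packets, each with a source and a different destination reachable from it. Choose for each packet a path, whose links we call \emph{hops}, and give its hops strictly increasing slots. The hops in each slot must form a feasible set. The number of slots is to be minimized.

\smallskip
Paths may repeat nodes. We denote the optimum by $\OPT$, and the number of nodes plus the number of packets by $n$. For a link $w$ and a set of links $H$ put
\[
\delta_w(p)=l_w+d(s_w,p),\qquad a_w(p)=\left(\frac{l_w}{\delta_w(p)}\right)^\alpha,\qquad a_H(p)=\sum_{w\in H}a_w(p),\qquad I(H)=\max_{p\in V}a_H(p).
\]
We call $a_H(p)$ the \emph{load} of $H$ at $p$. Up to a factor $2^\alpha$, $I$ is the measure of~\cite{fkv}. These definitions involve only senders and lengths.

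The letter $u$ always denotes a power of two, possibly smaller than 1. A link has \emph{class} $u$ if its length is in $(u,2u]$. For every $u$ fix a maximal set $N_u\subseteq V$ with pairwise distances greater than $u$. Every node is within distance $u$ of $N_u$.

\section{Auxiliary Facts}
The triangle inequality gives, for every $C\ge1$,
\begin{align}
d(p,q)\le\delta_w(p)&\ \Longrightarrow\ a_w(p)\le2^\alpha a_w(q),\label{E:move}\\
l_v\le Cl_w,\quad d(s_v,s_w)\le Cl_w&\ \Longrightarrow\ a_v(p)\le(2C)^\alpha a_w(p)\mbox{ for all }p.\label{E:dom}
\end{align}
We use the Chernoff bound in the following form. If $X$ is a sum of independent variables with values in $[0,B]$ and $\mathbf EX\le\mu B$, then
\begin{equation}\label{E:chernoff}
\Pr[X>tB]\le(e\mu/t)^t\qquad\mbox{for }t>\mu.
\end{equation}

\begin{lemma}\label{L:pack}
Let $H$ be a set of links of class $u$, with at most $A$ senders in any ball of radius $u$. For $R\ge u$, the links $w\in H$ with $\delta_w(p)\ge R$ have total load $O(A(u/R)^{\alpha-m})$ at $p$.
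\end{lemma}
\begin{proof}
For $j\ge0$ there are $O(A(2^jR/u)^m)$ links with $2^jR\le\delta_w(p)<2^{j+1}R$. Each has load at most $(2u/(2^jR))^\alpha$. Sum over $j$.\qed
\end{proof}

Part (b) of the next lemma is from~\cite{fkv}, and part (c) is the algorithm of~\cite{tonoyan}. We include proofs for our definition of fading.

\begin{lemma}\label{L:basic}
(a) If for every $v\in H$ the links of $H$ of length at least $l_v$ have load at most $A$ at $s_v$, then $I(H)=O(A)$.

(b) Every feasible set $S$ has $I(S)=O(1)$.

(c) Every set $H$ can be split in polynomial time into $O(I(H))$ feasible sets.
\end{lemma}
\begin{proof}
(a) Consider the links of class $u$ with senders in a ball of radius $u$. Each has load at least $3^{-\alpha}$ at the sender of the shortest one, so there are $O(A)$ of them. Given $p$, let $v\in H$ minimize $\delta_v(p)$. By~(\ref{E:move}), the links of length at least $l_v$ have load at most $2^\alpha A$ at $p$. For the shorter links, apply Lemma~\ref{L:pack} with $R=\delta_v(p)\ge l_v$ and sum the geometric series over the classes.

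(b) Let $v\in S$ have the receiver nearest to $p$. For $w\in S$ we have $d(s_w,r_v)\le d(s_w,p)+d(p,r_w)\le2\delta_w(p)$. Hence $a_S(p)\le1+2^\alpha/\beta$.

(c) Let $\kappa\ge5$ be a constant. Take the links from the longest to the shortest, and put $v$ into the first set $S$ with $a_S(s_v)\le\kappa^{-\alpha}$. This uses at most $1+\kappa^\alpha I(H)$ sets. Two links $v,w$ of one set satisfy $d(s_v,s_w)\ge(\kappa-1)\max\{l_v,l_w\}$, and therefore $d(s_w,r_v)\ge\delta_w(s_v)/2$. So the sum in the feasibility condition for $v$ is at most $2^\alpha a_{S\setminus v}(s_v)$. The links inserted before $v$ have load at most $\kappa^{-\alpha}$ at $s_v$. The later ones have load $O(\kappa^{m-\alpha})$, by Lemma~\ref{L:pack} with $A=1$ and $R=(\kappa-1)l_v$. For large $\kappa$ the sets are feasible.\qed
\end{proof}

Let $T^*$ be the least integer $T$ for which there is a routing with at most $T$ hops per path and with $I\le T$. Simple paths show that $T^*\le n^2$, and Lemma~\ref{L:basic}(b) gives
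\begin{equation}\label{E:lower}
T^*=O(\OPT).
\end{equation}

The next two lemmas are the only places where the common range is needed. The first says that, up to constant factors, there are few short paths.

\begin{lemma}\label{L:lists}
In time $2^{O(T)}\mathrm{poly}(n,\log\Delta)$ one can compute for each packet a list of paths with at most $5T$ hops, with the following property. For every path $P$ of that packet with at most $T$ hops, some listed path $P'$ has $a_{P'}(p)=O(a_P(p))$ for all $p$.
\end{lemma}
\begin{proof}
Let $l_1,l_2,\dots$ be the lengths of the hops of $P$. Call $i$ a \emph{peak} if $l_i\ge l_j2^{-|i-j|}$ for all $j$. For any $j$, an index $i$ maximizing $l_i2^{-|i-j|}$ is a peak. The maximum is also attained at the nearest peak on one of the two sides of $j$. Between consecutive peaks, one of these two candidate values decreases with $j$ and the other increases. So $P$ can be cut into consecutive blocks, one for each peak $i$, in which $l_j\le l_i2^{-|i-j|}$.

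The block of $i$ has total length at most $3l_i$. Group its hops greedily into runs of total length at most $l_i$. There are at most five runs, and each can be replaced by at most one link, since $l_i\le\bar l$. Let $u_i$ be the class of hop $i$, and let $z_i\in N_{u_i}$ be within $u_i$ of its sender. The block lies in $B(z_i,5u_i)$.

The \emph{type} of $P$ is the sequence of pairs $(z_i,u_i)$ over its peaks. A path \emph{fits} a type if it is a concatenation of pieces, one for each pair in order, where the piece of $(z_i,u_i)$ has at most five hops and lies in $B(z_i,5u_i)$. We have shown that some path of the packet fits the type of $P$. By~(\ref{E:dom}), every path that fits it has load $O(a_P)$.

The set of peaks can be chosen in $2^T$ ways, and the first pair in $O(n\log2\Delta)$ ways. Consecutive peaks $i<j$ satisfy $|\log_2(u_j/u_i)|\le j-i+1$ and $d(z_i,z_j)\le5(u_i+u_j)$. This leaves $2^{O(j-i)}$ choices for $(z_j,u_j)$. So we can enumerate all types within the stated time. For each type we search a layered graph for a fitting path, and list one if it exists.\qed
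\end{proof}

The second lemma says that a path can be made to have bounded interference, at a constant factor cost at every node.

\begin{lemma}\label{L:thin}
Given a path $P$, one can find in polynomial time a simple path $P'$ with the same ends and no more hops, such that $a_{P'}(p)=O(\min\{1,a_P(p)\})$ for all $p$.
\end{lemma}
\begin{proof}
While some hop $w$ has a node $x$ after $r_w$ on $P$ with $d(s_w,x)\le l_w$, go from $s_w$ directly to $x$. This increases no load. Afterwards $P$ is simple, and the senders of its hops of class $u$ are more than $u$ apart.

We build a set $U$ of \emph{disks}. A disk $(y,u)$, with $y\in N_u$, has the load of a link with sender $y$ and length $u$. Let $W_u$ consist of the hops of $P$ and the disks of $U$ that are longer than $u$, and let $\Phi_u=a_{W_u}$. Let $\theta$ be a large constant. For $1/4\le u\le\bar l/2$ in decreasing order, put $(y,u)$ into $U$ for every $y\in N_u$ with
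\[
\theta\le\Phi_u(y)\le2\cdot4^\alpha\theta.
\]
By Lemma~\ref{L:pack}, one class of hops or disks has load $O(1)$ everywhere. So Lemma~\ref{L:basic}(a) gives $I(U)=O(1)$. Also, for large $\theta$, we have $\Phi_u\le\Phi_{2u}+\theta$, and $\Phi_u\le\theta$ for the largest $u$. This implies
\begin{equation}\label{E:cover}
\Phi_u(x)\ge2^\alpha\theta\ \Longrightarrow\ x\in B(y,u')\mbox{ for some }(y,u')\in U\mbox{ with }u'\ge u.
\end{equation}
Indeed, the largest $u'$ with $\Phi_{u'}(x)\ge2^\alpha\theta$ has $\Phi_{u'}(x)\le2^{\alpha+1}\theta$. By~(\ref{E:move}), a point of $N_{u'}$ within $u'$ of $x$ is then selected.

Next we show that $a_U(p)=O(a_P(p))$. Since $I(U)=O(1)$, we may assume $a_P(p)\le1$. We prove by downward induction on $u$ that the disks of length at least $u$ have load at most $a_P(p)$ at $p$. The hypothesis for $2u$ gives $\Phi_u(p)\le2a_P(p)\le2$.

Let $z=(y,u')\in U$ with $u'\ge u$. The members $w$ of $W_{u'}$ with $\delta_w(y)\ge d(y,p)/2$ have load at most $3^\alpha\Phi_u(p)\le\theta/2$ at $y$. So the other members have load at least $\theta/2$ at $y$. Each of these has $\delta_w(p)\le2\delta_z(p)$, and hence $a_w(y)a_z(p)\le2^\alpha a_w(p)(u'/\delta_w(y))^\alpha$. Therefore
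\[
a_z(p)\le\frac{2^{\alpha+1}}{\theta}\sum_{w\in W_{u'}}a_w(p)\left(\frac{u'}{\delta_w(y)}\right)^\alpha.
\]
For fixed $w$ and $u'<l_w$, counting as in Lemma~\ref{L:pack} gives $\sum_{y\in N_{u'}}(u'/\delta_w(y))^\alpha=O((u'/l_w)^{\alpha-m})$. The sum of this over $u'<l_w$ is bounded independently of $\theta$. So the sum of $a_z(p)$ over all such $z$ is $O(\Phi_u(p)/\theta)$, which is at most $a_P(p)$ for large $\theta$. This completes the induction.

Now walk along $P$. If the current node lies in $B(y,u)$ for an unused disk $(y,u)\in U$, mark that disk as used and jump to the last node of $P$ in this ball (or stay, if already there). Otherwise take the next hop of $P$. Let $P'$ be the resulting path. A jump has length at most $2u\le\bar l$, and by~(\ref{E:dom}) the jumps have total load $O(a_U)$.

Call a retained hop $v$ \emph{covered} by $(y,u)\in U$ if $s_v\in B(y,u)$ and $l_v\le4u$. That disk was already used when $v$ was taken, so $s_v$ is the last node of $P$ in $B(y,u)$. Thus a disk covers at most one hop, and the covered hops have load $O(a_U)$. For an uncovered hop $v$, choose $u$ with $2u<l_v\le4u$. Then $\Phi_u(s_v)<2^\alpha\theta$ by~(\ref{E:cover}). So the uncovered hops have load $O(1)$ by Lemma~\ref{L:basic}(a). They also have load at most $a_P$, being hops of $P$.\qed
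\end{proof}

\section{The routing and scheduling algorithm}
We first solve a list version of the problem. We are given an integer $T\ge1$ and, for each packet, a list of paths with at most $T$ hops. It is promised that some choice of one path per list, which we call the \emph{reference routing}, has $I\le T$. Put
\[
M=T+\lceil\log_2\Delta\rceil+M_0,\qquad K=\lceil8M^{1+3/(\alpha-m)}\rceil,\qquad Q=\lceil T(1+2K)^\alpha\rceil,\qquad\rho=C_0\frac{\log M}{\log\log M}.
\]
The constant $C_0$ is chosen in Lemma~\ref{L:round}. The constant $M_0$ is then taken large enough that, in particular, $\rho\le M$. The constants in Lemmas~\ref{L:val}--\ref{L:size} depend on neither of them.

\subsection{Formulation of the algorithm}
In this section a \emph{ball} is a pair $b=(x,R)$, where $x\in V$ and $R\le R_0$ is a power of two. Here $R_0$ is the least power of two with $R_0\ge K\Delta$. We write $(y,r)\prec(x,R)$ if $r<R$ and $d(x,y)+r\le R$.

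A listed path \emph{belongs} to $(x,R)$ if its source is in $B(x,R)$ and all its hops have length at most $R/K$. Its total length is then at most $R/8$. The \emph{outer load} of a path $P$ on $b'=(y,r)$ is
\[
o_P(b')=2^{-\alpha}\sum_{w\in P:\ \delta_w(y)>2r}a_w(y).
\]
If $P$ belongs to $b'$, then $o_P(b')=0$. By~(\ref{E:move}), $a_P(p)\ge o_P(b')$ for every $p\in B(y,r)$.

\begin{definition}
A ball of radius at most $1/4$ has value $\val(b)=0$. For a larger ball $b=(x,R)$, $\val(b)$ is the least multiple $\lambda$ of $1/M$ for which the following system is feasible. There is a variable $\xi_P\ge0$ for each path $P$ that belongs to $b$, and $\xi_i$ denotes the sum of the variables of packet $i$.
\begin{itemize}
\item[(L1)] $\xi_i\le1$ for all $i$. The sum of $1-\xi_i$ over the packets with source in $B(x,R)$ is at most $Q$, and it is $0$ if $R=R_0$.
\item[(L2)] $\sum_P\xi_Po_P(b')\le\lambda-\val(b')$ for all $b'\prec b$.
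\item[(L3)] $\xi_P=0$ whenever $o_P(b')>\lambda-\val(b')$ for some $b'\prec b$.
\end{itemize}
Fix a solution for $\lambda=\val(b)$, with $\xi=0$ if $R\le1/4$. The ball $b$ \emph{releases} packet $i$ if its source is in $B(x,R)$ and $\xi_i<1/2$.
\end{definition}

Balls with a common center and radius at most $1/4$ give the same constraints. So for each $\lambda$ this is a linear program of polynomial size. We ignore precision, since rounding the outer loads down by a factor of at most two changes only constants. By (L2), $b'\prec b$ implies $\val(b')\le\val(b)$.

The algorithm works in stages $k=0,1,\dots$. Let $H_k$ be the set of hops chosen in stage $k$. Define functions on $V$ by
\[
f_0=R_0,\qquad f_1=\frac{R_0}{16},\qquad f_{k+2}(p)=\frac1{16}\min\Big\{f_{k+1}(p),\ \min_{w\in H_k}\delta_w(p)\Big\}.
\]
Let $R_k(p)$ be the largest power of two not exceeding $f_k(p)$. Then $R_{k+1}(p)\le R_k(p)/16$. Each $f_k$ is $\frac1{16}$-Lipschitz, so
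\begin{equation}\label{E:lip}
d(p,q)\le7R_k(p)\ \Longrightarrow\ R_k(p)/2\le R_k(q)\le2R_k(p).
\end{equation}

The \emph{centers} of stage $k$ are chosen greedily, in order of decreasing $R_k$. A node $p$ is assigned to an existing center $x$ with $d(p,x)\le R_k(x)/8$ if there is one. Otherwise it becomes a center and is assigned to itself. Thus distinct centers $x,y$ have $d(x,y)>\max\{R_k(x),R_k(y)\}/8$. The \emph{$k$-ball} of a packet is $(x,R_k(x))$, where $x$ is the center to which its source is assigned. The $(k+1)$-balls are already known when stage $k$ begins.

Algorithm~\ref{A:main} postpones each packet until its next ball would release it. A random choice for a group of packets with ball $b$, giving a set of hops $H$, is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] $a_H(p)\le4^\alpha\rho\,(\val(b)-\val(p,r))$ for every $(p,r)\prec b$ with $r\le\frac1{16}\min_{w\in H}\delta_w(p)$.
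\item[(G2)] The hops assigned to any one step have $I\le2^\alpha\rho$.
\end{itemize}

\begin{algorithm}
\caption{Routing and scheduling from lists.}\label{A:main}
\begin{enumerate}
\item Compute the values and solutions of all balls, in order of increasing radius.
\item Start with two empty timetables, one for the even and one for the odd stages.
\item For $k=0,1,\dots$, take the unrouted packets that are released by their $(k+1)$-balls, and divide them into \emph{groups} according to their $k$-balls. For each group, with ball $b=(x,R)$:
\begin{enumerate}
\item Each packet $i$ independently picks a path $P$ with probability $\xi_P/\xi_i$, using the solution of $b$, and a uniform delay $t_i\in\{0,\dots,T-1\}$. Its $j$-th hop is assigned to step $t_i+j$. Repeat until the choice is good.
\item Split each step into feasible sets by Lemma~\ref{L:basic}(c).
\item In the timetable of the parity of $k$, call a slot \emph{blocked} if its hops from earlier stages have load more than 1 at $x$. Put the feasible sets, in order, into the earliest unblocked slots, one set per slot.
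\end{enumerate}
\item When all packets are routed, concatenate the timetables and split each slot by Lemma~\ref{L:basic}(c).
\end{enumerate}
\end{algorithm}

\subsection{Correctness of the algorithm}
\begin{lemma}\label{L:val}
Every ball has a well-defined value, which is $O(T)$, and releases at most $2Q$ packets.
\end{lemma}
\begin{proof}
Let $b=(x,R)$. Set $\xi_P=1$ for the reference paths that belong to $b$, and $\xi_P=0$ otherwise. Suppose that a reference path starts in $B(x,R)$ and does not belong to $b$. Its first hop longer than $R/K$ has its sender in $B(x,2R)$, and so has load at least $(1+2K)^{-\alpha}$ at $x$. There are thus at most $Q$ such paths, and none if $R=R_0$. This proves (L1). Any solution of (L1) releases at most $2Q$ packets.

Let $\lambda^*(b)\le T$ be the largest load on $B(x,R)$ of the reference paths that belong to $b$. If $b'\prec b$, then the paths that belong to $b'$ also belong to $b$, and they have no outer load on $b'$. Evaluating the load at a node where $\lambda^*(b')$ is attained, we get
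\[
\lambda^*(b)\ge\lambda^*(b')+\sum_P\xi_Po_P(b').
\]
For a 0--1 solution, (L3) follows from (L2). So induction on $j\ge-2$ gives $\val(x,2^j)\le\lambda^*(x,2^j)+(j+2)/M$. Finally, $j\le\log_2R_0=O(M)$.\qed
\end{proof}

The $0$-ball releases no packet. So a packet that is unrouted at the start of stage $k$ is not released by its $k$-ball, and step 3(a) picks $P$ with probability at most $2\xi_P$. No path belongs to a ball of radius less than $K$. Hence all packets are routed after $O(\log R_0)$ stages.

The paths of a group with ball $(x,R)$ lie in $B(x,R/4)$. Call the group \emph{near} $p$ if $d(x,p)\le R/2$, and \emph{far} from $p$ otherwise. By~(\ref{E:lip}) and the separation of the centers, each stage has $O(1)$ groups near $p$.

\begin{lemma}\label{L:load}
After any number of stages, and for every node $p$, the groups near $p$ have total load $O(\rho T)$ at $p$. The groups far from $p$ have total load $O(1)$ at $p$.
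\end{lemma}
\begin{proof}
Put $\lambda_k=\val(p,R_k(p))$ for $k\ge0$, and $\lambda_{-1}=\max_b\val(b)=O(T)$. This sequence is nonnegative and nonincreasing. Let a group of stage $k$ with ball $b$ be near $p$. By~(\ref{E:lip}) we have $(p,R_{k+2}(p))\prec b$, and also $b\prec(p,R_{k-1}(p))$ if $k\ge1$. The definition of $f_{k+2}$ allows us to use (G1) with $r=R_{k+2}(p)$. So the group has load at most $4^\alpha\rho(\lambda_{k-1}-\lambda_{k+2})$ at $p$. The total load of the near groups is at most
\[
O(\rho)\sum_{k\ge0}(\lambda_{k-1}-\lambda_{k+2})\le O(\rho)\cdot3\lambda_{-1}=O(\rho T).
\]

A hop $w$ of a group of radius $R$ that is far from $p$ has $d(s_w,p)\ge R/4\ge Kl_w/4$. In particular, a hop of class $u$ with sender in $B(z,u)$ comes from a group near $z$. It has load at least $2^{-\alpha}$ at $z$, so there are $O(\rho T)$ such hops. By Lemma~\ref{L:pack}, the hops of one class from groups far from $p$ have load $O(\rho TK^{m-\alpha})$ at $p$. There are $O(M)$ classes, and $K^{\alpha-m}\ge M^3$.\qed
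\end{proof}

\begin{lemma}\label{L:size}
There is a constant $c_1$ such that every group has at most $M^{c_1}$ packets.
\end{lemma}
\begin{proof}
Consider a group of stage $k$ with ball $(x,R)$. Let $H'$ be the set of hops of stage $k-1$ with senders in $B(x,4R)$, with $H'=\emptyset$ if $k=0$. We first count the packets that own a hop of $H'$.

Each of them is released by its $k$-ball. If its source is in $B(x,5R)$, then by~(\ref{E:lip}) the center of this ball is in $B(x,6R)$. There are $O(1)$ such centers, and so $O(Q)$ such packets. Otherwise its path travels from outside $B(x,5R)$ into $B(x,4R)$. It then has a hop of length at least $R/T$ with receiver in $B(x,5R)$, and this hop has load at least $(7T)^{-\alpha}$ at $x$. By Lemma~\ref{L:load} there are $O(\rho T^{1+\alpha})$ such packets. Hence $|H'|\le M^{O(1)}$.

Each packet of our group is released by its $(k+1)$-ball, whose center $y$ lies in $B(x,R/4)$ by~(\ref{E:lip}). We count these centers. Those with $f_{k+1}(y)=f_k(y)/16$ have $R_{k+1}(y)\ge R/32$, so there are $O(1)$ of them. Each of the others has $f_{k+1}(y)=\delta_w(y)/16$ for some $w\in H_{k-1}$ with $\delta_w(y)<f_k(y)\le3R$. Then $w\in H'$ and $d(y,s_w)\le32R_{k+1}(y)$. For a given $w$ and a given value of $R_{k+1}(y)$, there are $O(1)$ such centers. There are $O(M)$ possible values, since $1\le\delta_w(y)\le2\Delta$. So the group has $O(Q(1+M|H'|))$ packets.\qed
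\end{proof}

\begin{lemma}\label{L:round}
If $C_0$ and $M_0$ are large enough, each trial in step 3(a) is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $b$ be the ball of the group. We apply~(\ref{E:chernoff}) with $\mu=O(1)$ and $t=\rho-1$, and choose $C_0$ so that the resulting bound is at most $M^{-c_1-3}$.

A \emph{cell} is a pair $(z,u)$ with $1/16\le u\le\Delta$ and $z\in N_u$, for which some ball $(p,r)\prec b$ has $d(p,z)\le u$ and $r\le u$. Among these balls fix one of largest value, and call it $b^*$. The cell is \emph{overloaded} if the chosen paths have total outer load on $b^*$ greater than $\rho B$, where $B=\val(b)-\val(b^*)$. By (L3), each packet contributes at most $B$ to this total. By (L2), its expectation is at most $2B$.

A path \emph{touches} $(z,u)$ if one of its senders is within $17u$ of $z$. Each path touches $O(M^2)$ cells. Condition on the path of one packet, and apply~(\ref{E:chernoff}) to the other packets. Each cell touched by this path is overloaded with probability at most $M^{-c_1-3}$. By Lemma~\ref{L:size}, with probability $1-O(1/M)$ no chosen path touches an overloaded cell.

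This event implies (G1). Take $(p,r)$ as in (G1), and put $\varphi=\min_{w\in H}\delta_w(p)$. Choose $u$ with $\varphi/16\le u<\varphi/8$, and $z\in N_u$ within $u$ of $p$. Then $(z,u)$ is a touched cell, and its ball $b^*=(p^*,r^*)$ has $\val(b^*)\ge\val(p,r)$. Since $d(p,p^*)\le2u$, every $w\in H$ has $\delta_w(p^*)>6u>2r^*$ and $a_w(p)\le2^\alpha a_w(p^*)$. Hence
\[
a_H(p)\le4^\alpha\sum_{P\ \mathrm{chosen}}o_P(b^*)\le4^\alpha\rho\,(\val(b)-\val(p,r)).
\]

For (G2), condition on the path and the delay of one packet, and let $v$ be one of its hops. We have $(s_v,1/4)\prec b$, so (L2) gives $\sum_P\xi_Pa_P(s_v)\le2^\alpha\val(b)=O(T)$. In the step of $v$, the other packets therefore have expected load $O(1)$ at $s_v$, and each contributes at most 1. By~(\ref{E:chernoff}), with probability $1-O(1/M)$ every hop has load at most $\rho$ at its sender in its own step. For an arbitrary node $p$, apply~(\ref{E:move}) with $q$ the sender of that step nearest to $p$.\qed
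\end{proof}

\begin{theorem}\label{T:list}
In a fading metric, Algorithm~\ref{A:main} solves the list version in expected time polynomial in $n$, $M$ and the size of the lists. It outputs a feasible schedule of length $O(T\log M/\log\log M)$.
\end{theorem}
\begin{proof}
The running time follows from Lemmas~\ref{L:val} and~\ref{L:round}. By (G2), a group produces $O(\rho T)$ feasible sets. By Lemma~\ref{L:load}, $O(\rho T)$ slots are blocked for it. So both timetables have length $O(\rho T)$, and they keep the order of the hops of every packet. It remains to show that every slot has load $O(1)$ at every node $p$, for then step 4 costs a constant factor.

The groups far from $p$ contribute $O(1)$. If a group near $p$ uses the slot, take one of the latest stage $k$, and let $(x,R)$ be its ball. The $O(1)$ near groups of stage $k$ contribute $O(1)$, by Lemma~\ref{L:basic}(b). Any hop $w$ in the slot from an earlier stage is from a stage at most $k-2$. So $\delta_w(p)\ge16f_k(p)\ge8R\ge d(p,x)$. The slot is not blocked for the group, so by~(\ref{E:move}) these hops have total load at most $2^\alpha$ at $p$.\qed
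\end{proof}

\subsection{The approximation ratio}
\begin{theorem}\label{T:main}
For LATENCY in a fading metric with a common range, a randomized algorithm running in time polynomial in $n$ and $\log\Delta$ finds, with high probability, a schedule of length
\[
O\left(\frac{\log\log(n\Delta)}{\log\log\log(n\Delta)}\right)\cdot\OPT.
\]
\end{theorem}
\begin{proof}
We try all powers of two $T\le2n^2$, stop any run that fails or exceeds a polynomial time limit, and keep the shortest feasible schedule. Repetition makes the failure probability small. Consider the run with $T^*\le T<2T^*$. By~(\ref{E:lower}), it suffices to obtain length $O(T\log M/\log\log M)$ with $M=O(\log(n\Delta))$.

If $T\le\log_2n$, compute the lists of Lemma~\ref{L:lists} in polynomial time. They contain a routing with $I=O(T)$. Apply Theorem~\ref{T:list} with parameter $O(T)$.

If $T>\log_2n$, compute a fractional routing on paths with at most $T$ hops that has load at most $T$ at every node. This is a linear program for flows in a graph with $T+1$ layers. Each packet independently samples a path from a decomposition of its flow, replaces it as in Lemma~\ref{L:thin}, and picks a uniform delay in $\{0,\dots,T-1\}$. It then makes one hop per step.

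Cut the steps into $O(T/F)$ frames of $F=\lceil\log_2n\rceil$ steps. For a given frame and node, each packet contributes load $O(1)$, and the expected total load is $O(F)$. By~(\ref{E:chernoff}), with probability at least $1-1/n$ all frames have $I=O(F)$. In each frame, regard the subpaths as packets with lists of size one, and apply Theorem~\ref{T:list} with parameter $O(F)$. Concatenate the resulting schedules.\qed
\end{proof}

\section{On the complexity of routing and scheduling with linear powers}
The \emph{randomized Exponential Time Hypothesis} (ETH) implies, by the sparsification lemma~\cite{ipz}, that no bounded-error algorithm decides 3SAT formulas with $\nu$ clauses in time $2^{o(\nu)}$. We reduce through the following problem.

\smallskip\noindent\textit{CONGESTION:} we are given jobs, each with a list of \emph{options}. An option is a multiset of \emph{resources}. Choose one option per job so as to minimize the \emph{congestion}, the largest number of times that a resource is used. The \emph{size} of an instance is the number of options plus the sum of their cardinalities.

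\smallskip
A Label Cover instance is a bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The value is the largest fraction of edges that a labeling can satisfy. We use two known results.
\begin{itemize}
\item (Moshkovitz and Raz~\cite{mr}.) For $\varepsilon=\varepsilon(\nu)>0$, 3SAT reduces to biregular Label Cover with $\nu^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ vertices and edges, $\log|\Sigma_X|\le\mathrm{poly}(1/\varepsilon)$ and $\log|\Sigma_Y|=O(\log(1/\varepsilon))$. The value is 1 for satisfiable formulas and at most $\varepsilon$ otherwise. The time is polynomial in the size of the output.
\item (Dinur and Steurer~\cite[Corollary 1.3]{ds}.) If the value is at most $\varepsilon$, then the $k$-fold parallel repetition has value at most $(4\varepsilon)^{k/4}$.
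\end{itemize}

\begin{lemma}\label{L:cong}
There are a constant $\gamma>0$ and two randomized polynomial time reductions from 3SAT to CONGESTION with the following properties, which hold with probability at least $0.9$ for large $\nu$. Each option has at most $\nu^{0.1}$ elements, and each resource occurs $\nu^{o(1)}$ times in all options together. The optimal congestion is at most 1 if the formula is satisfiable, and at least $c$ otherwise. Here

(a) in the first reduction, $c=\Theta(\log\nu/\log\log\nu)$ and the size is $\nu^{O(1)}$;

(b) in the second, $c=\Theta(\log^\gamma\nu)$ and the size is at most $\nu^{1.15}$.
\end{lemma}
\begin{proof}
Take $\varepsilon=\log^{-2\gamma}\nu$, with $\gamma<1$ so small that $\log|\Sigma_X|\le\sqrt{\log\nu}$. For (b), let $c=\lfloor\log^\gamma\nu\rfloor$. For (a), use a constant number of parallel repetitions to lower $\varepsilon$ to $\log^{-2}\nu$, and let $c$ be a small constant times $\log\nu/\log\log\nu$, rounded down. In both cases $c^2\varepsilon\le1$, $|\Sigma_X|=\nu^{o(1)}$ and $|\Sigma_Y|^c\le\nu^{0.05}$.

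Sample $|X|\lceil\log_2|\Sigma_X|\rceil+10$ independent \emph{stars}. A star consists of a uniform vertex of $Y$ and $c$ independent uniform edges $e_1,\dots,e_c$ at it. By~(\ref{E:chernoff}), with probability $1-o(1)$ every vertex of $X$ occurs in $\nu^{o(1)}$ stars. The jobs are the vertices of $X$, and their options are the labels. There is a resource for each star and each injection $\psi:\{1,\dots,c\}\to\Sigma_Y$. Option $\sigma$ of job $x$ contains this resource once for every $j$ such that $e_j$ ends at $x$ and $\pi_{e_j}(\sigma)=\psi(j)$. The size bounds follow.

Under a labeling that satisfies all edges, the edges of a star have equal projections. So each resource is used at most once.

Suppose that the value is at most $\varepsilon$, and fix a labeling of $X$. Two edges of a random star have equal projections with probability at most $\varepsilon$. Otherwise, labeling each vertex of $Y$ by the projection along a random edge would give a larger value. So the $c$ projections are distinct with probability at least $1/2$. By a union bound, with probability at least $1-2^{-10}$ every labeling has such a star. The corresponding resource is used $c$ times.\qed
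\end{proof}

Next we realize such an instance in space. Besides its nodes, the network has distinguished points, called \emph{sockets}, where smaller networks will be attached.

\begin{lemma}\label{L:gadget}
Fix $m\ge3$ and $\alpha>m$. Take an instance from Lemma~\ref{L:cong} of size $o(\nu^{0.6(m-1)})$. In randomized polynomial time, with success probability $1-o(1)$, one can construct nodes, packets and $\nu^{\Theta(1)}$ sockets in $\mathbb R^m$, and a number $\omega=\nu^{-o(1)}$, with the following properties.
\begin{itemize}
\item[(i)] All distances are between $\nu^{-O(1)}$ and $\nu^{O(1)}$. Each socket is at distance at least 3 from the nodes and from the other sockets.
\item[(ii)] If the optimal congestion is at most 1, there is a routing in which each path has at most $\nu^{0.7+o(1)}$ hops, all of length at most 1. Its load is $O(\omega)$ at every socket and $\nu^{o(1)}$ everywhere.
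\item[(iii)] If the optimal congestion is at least $c$, every routing has load $\Omega(c\omega)$ at some socket. This remains true if the paths may use further nodes at distance at least 1 from the constructed ones.
\end{itemize}
\end{lemma}
\begin{proof}
For each job take two balanced binary trees with one leaf per option. Their roots are the source and the destination of a packet. Join the two leaves of an option by a path in which unmarked and \emph{marked} edges alternate, beginning and ending with an unmarked edge. There is one marked edge for each element of the option. The resulting graph has maximum degree 3.

\emph{The drawing.} Let $\Lambda=\lceil\nu^{0.6}\rceil$, and call the elements of $\{1,\dots,\Lambda\}^m$ \emph{boxes}. Give each resource that occurs its own box in the bottom face, and put the ends of all its marked edges there. Give every other vertex its own box in the bottom face. The size bound leaves enough room.

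For each unmarked edge choose an independent uniform box $z$. From each end of the edge, walk vertically to the height of $z$, and then walk to $z$ by correcting the other coordinates in order. Fix a box $y$. Only $\nu^{o(1)}$ walks can visit it vertically. A walk can visit it while correcting coordinate $j$ only if it starts in one of $\Lambda^j$ particular boxes, and then it does so with probability at most $\Lambda^{-j}$. By~(\ref{E:chernoff}), with probability $1-o(1)$ every box is visited $\nu^{o(1)}$ times. Subdivide each unmarked edge by one vertex per visit. Now adjacent vertices are in equal or neighboring boxes, and every box has $\nu^{o(1)}$ vertices.

Choose a prime $3\le q\le\nu^{o(1)}$ and a greedy coloring of the vertices by $0,\dots,q-1$, such that vertices whose boxes are at $\ell_\infty$-distance at most 4 have different colors. Put a vertex with box $y$ and color $t$ at
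\[
4qy+(t,\ t^2\bmod q,\ t^3\bmod q,\ 0,\dots,0),
\]
and draw the edges as segments. Their lengths are between 1 and $6q$.

Up to four vertices with different colors are affinely independent, by the Vandermonde determinant modulo $q$. Since they are integer points, they span a parallelepiped of volume at least 1. So two edges without a common vertex are at distance at least $\eta=1/(36q^2)$. (If two of their ends have the same color, their boxes are far apart and this is clear.)

Subdivide each marked edge at its midpoint. The separation by $\eta$ is preserved. Indeed, for adjacent edges $xy$ and $yz$, the point $z$ is at distance at least $1/(6q)$ from the line $xy$. So the half of $yz$ containing $z$ is at distance at least $1/(12q)$ from that line.

The socket of box $y$ is $4qy+(2q,\dots,2q)$. On any edge, all coordinates but at most one lie in $[0,q)$ modulo $4q$. So every socket is at distance at least $q$ from the drawing. An edge with an end in box $y$ is at distance $\Theta(q(1+|y-y'|))$ from the socket of $y'$.

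Put $g=\eta c^{-1/\alpha}$ and $\omega=(g/q)^\alpha$. Remove an open gap of length $g$ around the midpoint of every marked edge. Divide each remaining segment into equal pieces of length between $h/2$ and $h$, where $h\le g$ is chosen below. The ends of the pieces are the nodes.

\emph{Properties (i) and (ii).} Send each packet from node to node along the path of its option in a solution of congestion at most 1. At most one gap is crossed in each box. Since $\alpha>m$, these hops have load $O(\omega)$ at any socket. There are $\nu^{o(1)}q/h$ other hops per box, and their total load at a socket is at most $\nu^{o(1)}(h/q)^{\alpha-1}$. This is at most $\omega$ for a suitable $h=\nu^{-o(1)}$. With this choice (i) holds. Each box has $\nu^{o(1)}$ hops, so the load is $\nu^{o(1)}$ everywhere. A path has at most $\nu^{0.1}\cdot\Lambda\cdot\nu^{o(1)}$ hops.

\emph{Property (iii).} Suppose that some path has a hop of length at least $\eta$. The first such hop starts at a constructed node. It has load $\Omega((\eta/q)^\alpha)=\Omega(c\omega)$ at the socket nearest to its sender.

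Otherwise every hop joins two nodes on the same edge or on adjacent edges. Then each packet crosses all gaps of some option, where a crossing is a hop between the two halves of a marked edge. For if each option had an uncrossed gap, these gaps would separate the source from the destination. The options obtained in this way use some resource $c$ times. So $c$ different hops of length at least $g$ lie on the marked edges of one box. They have load $\Omega(c\omega)$ at its socket.\qed
\end{proof}

\begin{theorem}\label{T:hard}
Assume the randomized ETH. There are absolute constants $m_0$ and $\gamma>0$ such that the following holds for LATENCY in $\mathbb R^m$ with any fixed $\alpha>m$, even for unlimited range and $\Delta=n^{O(1)}$.

(a) If $m\ge m_0$, no randomized polynomial time algorithm has approximation factor $o(\log\log n/\log\log\log n)$.

(b) If $m\ge3$, no randomized polynomial time algorithm has approximation factor $o((\log\log n)^\gamma)$.
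\end{theorem}
\begin{proof}
Use the corresponding part of Lemma~\ref{L:cong}. The size condition of Lemma~\ref{L:gadget} holds in (b) for $m\ge3$, and in (a) if $m_0$ is large enough.

Take one copy of the network of Lemma~\ref{L:gadget}. At each of its sockets place a copy scaled by $\tau=\nu^{-C}$, and continue in this way for $L=\lceil\nu^{0.9}\rceil$ levels. Every copy has its own packets. Loads do not change under scaling. Choose the constant $C$ so large that, in the scale of any copy:
\begin{itemize}
\item all copies below one of its sockets lie within distance 1 of that socket;
\item when the routings of (ii) are used, the sum of $l_w^\alpha$ over the hops of all its proper descendants is at most $1/L$.
\end{itemize}
Both are possible because a copy has polynomial diameter, and polynomially many sockets and hops. We have $n=\nu^{\Theta(L)}$ and $\Delta=\nu^{O(L)}$. Hence $\Delta=n^{O(1)}$, $\log\log n=\Theta(\log\nu)$, and time polynomial in $n$ is $2^{o(\nu)}$.

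Suppose that the formula is unsatisfiable, and take any routing. By (iii), the packets of each copy have load $\Omega(c\omega)$ at one of its sockets. By~(\ref{E:move}), the same holds at all nodes below that socket. Following these sockets from the top, we reach a node with load $\Omega(Lc\omega)$. Lemma~\ref{L:basic}(b) gives $\OPT=\Omega(Lc\omega)$.

Suppose that the formula is satisfiable, and route every copy as in (ii). The $j$-th hops of the paths of one copy can be split into $\nu^{o(1)}$ feasible sets. So each copy by itself has a schedule with $\nu^{0.7+o(1)}\le L\omega$ slots. We merge these schedules from the top down. Call a slot blocked for a copy if the hops of its ancestors in that slot have load more than 1 at the socket where the copy sits. By (ii) and~(\ref{E:move}), the ancestors have total load $O(L\omega)$ there, so $O(L\omega)$ slots are blocked. The copy uses the earliest unblocked slots. The merged timetable has length $O(L\omega)$.

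Fix a slot and a node $p$, and consider the chain formed by the copy containing $p$ and its ancestors. Any copy outside the chain is at distance at least 1 from $p$, in the scale of its lowest ancestor in the chain. So all such copies together have load at most $L\cdot(1/L)=1$ at $p$. The lowest copy of the chain that uses the slot contributes $O(1)$, by Lemma~\ref{L:basic}(b). Its ancestors contribute at most $2^\alpha$, by~(\ref{E:move}) and because the slot is not blocked for it. Lemma~\ref{L:basic}(c) now gives $\OPT=O(L\omega)$.

An algorithm with factor $o(c)$ would distinguish the two cases, and so would decide the formula with bounded error in time $2^{o(\nu)}$. Since $\log\nu=\Theta(\log\log n)$, the values of $c$ in Lemma~\ref{L:cong} give the stated bounds.\qed
\end{proof}

\begin{corollary}
Assume the randomized ETH, and fix $m\ge m_0$ and $\alpha>m$. In randomized polynomial time, LATENCY in $\mathbb R^m$ can be approximated within a factor $O(\log\log(n\Delta)/\log\log\log(n\Delta))$, but not within a factor of smaller order.
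\end{corollary}
\begin{proof}
Combine Theorem~\ref{T:main} with Theorem~\ref{T:hard}(a), whose instances have $\Delta=n^{O(1)}$.\qed
\end{proof}

\end{document}
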